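# Sharp Error Bounds for Gradient Guided Diffusion in Chance Constrained Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

GGDOpt (Zhang, Wang and Liu, 2025) solves a chance constrained program by training a diffusion model on feasible points and guiding the reverse process with the objective. Its error bound requires the exact score of the Boltzmann-tilted data, which the implemented guidance does not supply. We replace that bound by matching upper and lower bounds.

First, we allow the tilted score to have a uniform error $\delta$. With horizon $T$ and inverse temperature $\beta\to\infty$, the worst-case optimization error of the variance exploding sampler is
$$(1+o(1))\,\Delta\,e^{-\beta\Delta}\,(2\beta\Delta T/d^2)^{\delta d}.$$
Here $\Delta$ and $d$ are the objective gap and the distance between the two best data points, each assumed unique. The largest tolerable score error has order $\beta/\log(\beta T)$, and we find its constant.

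Second, we analyze the closed-form guidance itself, which turns out to be a better optimizer than exact guidance. For any objective in epigraph form and an exact untilted score, its error is $(\beta T\log(\beta T))^{-\beta\Delta}e^{O(\beta)}$. It also tolerates score errors of order $\beta$.

Third, we give bounds that need no objective gap and hold for all compactly supported data.

## 1 Introduction

### 1.1 Problem formulation

Chance constrained programming (CCP) concerns the problem
$$\min_x f(x)\quad\text{s.t.}\quad x\in\mathcal X_\rho=\{x\in\mathbb R^n:\ \mathrm{Prob}_{\mathbf h}\{g(x,\mathbf h)\ge0\}\ge1-\rho\}.\tag{1}$$
GGDOpt [1] represents $\mathcal X_\rho$ by a data distribution $p$ with support $\mathcal D$. It then tries to sample from $Q_\beta\propto e^{-\beta f}p$ with a guided reverse diffusion.

Write $X$ for the output and $f^*=\min_{\mathcal D}f$. For $p$ uniform on $N$ points, the main quantitative result of [1], its Theorem 3, is
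$$\mathbb Ef(X)-f^*\le C_I\big(\sqrt{C_T}+(C_T/2)^{1/4}\big)+(N-1)\Delta_{\max}e^{-\beta\Delta}.\tag{2}$$
Here $C_T=\frac12\log\det(I+\mathrm{Cov}(Q_\beta)/T)$, and $C_I$ comes from a transport inequality. The numbers $\Delta$ and $\Delta_{\max}$ are the smallest positive and the largest values of $f-f^*$ on $\mathcal D$.

This bound has three weaknesses.

1. With a unique minimizer, the factor multiplying $C_I$ has order $T^{-1/4}e^{-\beta\Delta/4}$, far above the true error.
2. Its proof uses the exact score of the diffused $Q_\beta$. Theorem 2 of [1] allows a bounded score error, but gives no rate.
3. The implemented guidance is at distance of order $\beta$ from the exact one, so neither theorem proves that it converges.

### 1.2 Related works

Optimization by sampling from $Q_\beta$ with a diffusion model was proposed by Kong et al. [2]. Their bounds for the guided process contain a logarithm of the guidance strength, but are expressed through the unknown output density. Guo et al. [3] give guarantees for linear scores. R. Zhang et al. [4] treat a modified deterministic sampler with an exact denoiser on subspaces, convex sets and manifolds.

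The closest successor of [1] is D³Opt [5]. It uses $M$ interacting particles and bounds the error by a coverage gap, a temperature term and an assumed $O(M^{-1/2})$ particle error. The effect of the score error on these terms is not quantified.

Practical guidance rules are known to miss the tilted distribution [6, 7], while linear tilts can be sampled exactly by shifting the argument of the score [8]. Wu et al. [9] follow the posterior weight of a mixture component under classifier guidance, and we also follow posterior weights. For unguided samplers, recent work improves the initialization error [10], gives Rényi divergence bounds [11], and identifies conditions under which score errors accumulate less than path-space bounds suggest [12]. Here we need the relative size of an exponentially small probability.

This leaves the question: **what is the true optimization error of GGDOpt, with an inexact score and with the guidance that is actually used?**

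Our proofs use the stochastic localization form of the reverse process [13, 14] and Pidstrigach's support argument [15].

### 1.3 Our contributions

- **The exact error under the score hypothesis of [1].** Theorem 2 gives dimension-free two-sided bounds for all $\beta,T,\delta$. It also gives the leading constant as $\beta\to\infty$ and the sharp threshold on $\delta$.
- **A faster, sharp rate for closed-form guidance.** Theorem 3 needs only the untilted score and a standard Gaussian prior. Its rate is superexponential in $\beta$, which exact sampling from $Q_\beta$ cannot achieve. It covers every objective in epigraph form, and convex quadratic objectives on the training data of [1] under the conditions of Proposition 1.
- **Bounds without a gap.** Theorem 1 holds for all compactly supported data. For $\delta=0$ it replaces the first term of (2) by a factor $1+O(1/T)$ in the second.

### 1.4 Organization

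Section 2 defines the samplers. Section 3 states the condition used for closed-form guidance and verifies it for CCP. Section 4 contains the theorems, and Section 5 concludes. Limitations and proofs are in the appendices.

## 2 Problem reformulation via sampling

Throughout, $\mathcal D$ is compact with diameter $D>0$, $f$ is continuous, and $\beta>0$.

### 2.1 Diffusion models

The forward process is $dX_t=-\frac\nu2X_t\,dt+dB_t$ on $[0,T]$. It is variance exploding (VE) for $\nu=0$ and variance preserving (VP) for $\nu=1$. Other noise schedules for these processes differ only by a time change. Let $p_t$ and $Q_{\beta,t}$ be its densities when started from $p$ and from $Q_\beta$.

Given $X_0$, the vector $X_t/\alpha_t$ has law $\mathcal N(X_0,u^{-1}I)$, where
$$(\alpha_t,u)=(1,\,1/t)\ \text{ for VE},\qquad(\alpha_t,u)=(e^{-t/2},\,1/(e^t-1))\ \text{ for VP}.$$
Let $u_0$ be the value of $u$ at $t=T$, and put
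$$a(u)=\frac1{\sqrt{u(u+\nu)}},\qquad A(U)=\int_{u_0}^{\max(U,u_0)}a(u)\,du.$$
For VE, $A(U)=\log(UT)$ when $U\ge u_0$. Set $\tau=T$ for VE and $\tau=1$ for VP. In both cases, direct integration gives
$$|A(U)-\log(U\tau)|\le\log8\qquad(U,T\ge1).\tag{3}$$

Given a learned score $\tilde s$ and a guidance term $G_t$, the sampler solves
$$dX_t=\big[-\tfrac\nu2X_t-\tilde s(X_t,t)-G_t\big]dt+d\bar B_t\tag{4}$$
backwards from $T$ and returns $X=X_0$. It starts from $X_T/\alpha_T\sim\mathcal N(c,u_0^{-1}I+\Sigma)$ with $\Sigma\succeq0$. The prior enters our bounds through
$$\omega=u_0D\max_{y\in\mathcal D}\|c-y\|+\tfrac12u_0^2D^2\|\Sigma\|.$$

The *moment-matched* VE prior used in (2) takes $c$ and $\Sigma$ to be the mean and covariance of $Q_\beta$. It has $\omega\le D^2/T+D^4/(8T^2)$. The standard priors $\mathcal N(0,TI)$ for VE and $\mathcal N(0,I)$ for VP correspond to $c=0$ and $\Sigma=\nu I$. For all three priors, $\omega$ is bounded uniformly over $\beta>0$ and $T\ge1$.

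### 2.2 Gradient guidance

Let $\xi(x,t)$ be any measurable error with $\|\xi\|\le\delta$. We consider two models.

**(E) Exact guidance up to an error:**
$$\tilde s+G_t=\nabla\log Q_{\beta,t}+\xi.$$
This is the hypothesis of [1, Theorem 2]. The case $\delta=0$ is the setting of (2).

**(C) Closed-form guidance:**
$$\tilde s+G_t=\nabla\log p_t-\beta\,\psi(\mu_{0|t})+\xi.$$
Here $\psi$ is a continuous vector field and $\mu_{0|t}$ is the posterior mean of $X_0$ given $X_t$ under $p$.

The first-order rule of [1] is $G_t=-\beta\nabla f(X_t)$. For linear $f$, it is (C) with $\psi=\nabla f$. For a convex quadratic $f$ with Hessian $H$, the second-order rule with variance parameter $\sigma^2$ and $\lambda=\beta\sigma^2$ is
$$\begin{aligned}G_t&=-\sigma^{-2}\big[(H+\lambda^{-1}I)^{-1}(\nabla f(X_t)-HX_t-\lambda^{-1}\mu_{0|t})+\mu_{0|t}\big]\\&=-\beta(I+\lambda H)^{-1}\nabla f(\mu_{0|t}).\end{aligned}$$
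This is (C) with $\psi=(I+\lambda H)^{-1}\nabla f$. We keep $\lambda$ fixed as $\beta$ varies. If the learned score has error at most $\delta_s$ and the estimated mean has error at most $\delta_\mu$, one can take $\delta=\delta_s+\beta\|H\|\delta_\mu$.

The two models are far apart. For finite $\mathcal D$ and $x\in\mathcal D$, both $\nabla\log p_t$ and $\nabla\log Q_{\beta,t}$ tend to zero at $\alpha_tx$ as $t\to0$. Thus first-order guidance with a perfect score can satisfy (E) only if
$$\delta\ge\beta\max_{\mathcal D}\|\nabla f\|.\tag{5}$$

## 3 Closed-form guidance for CCP

In the *finite setting*, $p$ is uniform on distinct points $x_*,x_1,\dots,x_{N-1}$, and $x_*$ is the unique minimizer of $f$ among them. Unless stated otherwise, indices run over $1,\dots,N-1$. Put
$$z_i=x_i-x_*,\qquad d_i=\|z_i\|,\qquad\Delta_i=f(x_i)-f^*,\qquad\kappa=\min_i\Delta_i/d_i.$$

**Assumption 1.** On the convex hull of $\mathcal D$, the field $\psi$ is $L$-Lipschitz and satisfies $\langle\psi(y)-\psi(x_*),y-x_*\rangle\ge0$. Moreover, $\gamma_i:=\langle\psi(x_*),z_i\rangle>0$ for every $i$.

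**Proposition 1.**

(i) In the finite setting, Assumption 1 holds for linear $f$, with $\psi=\nabla f$, $L=0$ and $\gamma_i=\Delta_i$.

(ii) Let $f$ be convex and $C^2$, and let each component of $g(\cdot,\bar{\mathbf h})$ be concave. As in [1], let the data points solve the restricted problems $\min\{f(x):g(x,\bar{\mathbf h})\ge\zeta\}$ for finitely many $\zeta$. Suppose that one restriction $\zeta_*$ is strictly smaller than the others in every component, and that $\nabla f\ne0$ at its solution. Then this solution is $x_*$, and Assumption 1 holds for $\psi=\nabla f$.

If $f$ is also quadratic, Assumption 1 holds for $\psi=(I+\lambda H)^{-1}\nabla f$ when $\lambda$ is small. It holds for every $\lambda$ when $H$ is a multiple of $I$.

Part (ii) includes the linear chance constrained experiment of [1].

Part (i) applies to **every objective** through the standard epigraph form. Train on the points $(x,f(x))\in\mathbb R^{n+1}$ and minimize the last coordinate. The values $f(x)$ are already computed during data generation, and both guidance rules become the constant vector $(0,\dots,0,-\beta)$. The gaps $\Delta_i$ are unchanged, and distances are measured between the lifted points.

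## 4 Convergence analysis

### 4.1 Theoretical convergence

We begin with arbitrary data. Let $F(b)=-\log\int e^{-b(f-f^*)}dp$. Then $F(b)/b\to0$ as $b\to\infty$, and $F(b)\le\log N$ if $p$ is uniform on $N$ points.

**Theorem 1.** In both models, $X\in\mathcal D$ almost surely.

(a) Under (E),
$$\mathbb Ef(X)-f^*\le\frac{F(\beta)+2+\omega+\delta D\,(1+A(\delta/D))}{\beta}.$$
If $\delta=0$, the law of $X$ lies between $e^{-\omega}Q_\beta$ and $e^{\omega}Q_\beta$.

(b) Under (C) with $f$ linear and $\psi=\nabla f$, for every $U>u_0$ and $b=\beta A(U)$,
$$\mathbb Ef(X)-f^*\le\frac{\delta D}\beta+\frac{F(b)+2+\omega+D^2U+\delta^2/U}{b}.$$

Convergence therefore holds at every fixed horizon, and the limit $T\to\infty$ in [1, Theorem 2] is unnecessary. In the setting of (2), with ties allowed, part (a) gives
$$\mathbb Ef(X)-f^*\le e^{D^2/T+D^4/(8T^2)}\,(N-1)\Delta_{\max}e^{-\beta\Delta}.$$

### 4.2 Practical error bound

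We now work in the finite setting. Define the worst-case failure probability and error by
$$\mathcal P=\sup_{\|\xi\|\le\delta}\mathbb P(X\ne x_*),\qquad\mathcal E=\sup_{\|\xi\|\le\delta}\big(\mathbb Ef(X)-f^*\big).$$
They satisfy $\Delta\mathcal P\le\mathcal E\le\Delta_{\max}\mathcal P$. In asymptotic statements, $\mathcal D$, $f$ and $\psi$ are fixed and $\omega$ stays bounded.

**Theorem 2 (exact guidance).** Assume (E).

(a) For any $\beta,T>0$ and $\delta\ge0$, let $\Lambda>0$ be the unique solution of
$$\sum_iQ_\beta(x_i)\,e^{\delta d_iA(\Lambda/D^2)}=e^{-\Lambda}.$$
Then
$$\Lambda-\omega-\sqrt2\,\delta D\ \le\ \log\frac1{\mathcal P}\ \le\ \Lambda+\omega+\log N+2e^{5\omega}.$$

(b) Suppose $\Delta_1<\Delta_j$ for all $j\ge2$. For fixed $T$ and $\delta$, as $\beta\to\infty$,
$$\mathcal E=(1+o(1))\,\chi\,\Delta_1\exp\big(-\beta\Delta_1+\delta d_1A(2\beta\Delta_1/d_1^2)\big),$$
where $\chi=\exp(u_0\langle z_1,c-x_*\rangle+\frac12u_0^2z_1^\top\Sigma z_1)$. For VE with the moment-matched prior, this becomes
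$$\mathcal E=(1+o(1))\,\Delta_1e^{-\beta\Delta_1}\Big(\frac{2\beta\Delta_1T}{d_1^2}\Big)^{\delta d_1}.\tag{6}$$

(c) Let $\beta\to\infty$, with $T\ge1$ and $\delta$ allowed to vary.

- If $\limsup\delta\log(\beta\tau)/\beta<\kappa$, then $\mathcal P\to0$.
- If $\liminf\delta\log(\beta\tau)/\beta>\kappa$, then $\mathcal P\to1$.

Also, for VE with fixed $\beta$ and $\delta>0$, we have $\mathcal P\to1$ as $T\to\infty$.

A change of measure on the whole path bounds the amplification due to the score error by $\exp(\delta\sqrt{2\beta\Delta T})$. Formula (6) shows that the true amplification is polynomial.

By (5) and part (c), hypothesis (E) alone cannot certify first-order guidance unless $\nabla f$ vanishes on $\mathcal D$. The next theorem uses the direction of the guidance.

**Theorem 3 (closed-form guidance).** Assume (C) and Assumption 1, and put
$$K=\min_i(\beta\gamma_i-\delta d_i).$$

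(a) If $K>0$, let $U$ be the largest solution of $6D^2(U-u_0)=KA(U)$. Then
$$\mathcal P\le2N^2e^{4\omega}e^{-KA(U)}.$$
For VE with $k=KT/(6D^2)\ge e$, this gives $\mathcal P\le2N^2e^{4\omega}(k\log k)^{-K}$.

(b) Fix $\theta\in[0,1)$, and let $\beta,T\ge1$ and $\delta\le\theta\beta\min_i\gamma_i/d_i$. As $\beta\tau\to\infty$,
$$\log\mathcal E=-K\log\big(\beta\tau\log(\beta\tau)\big)+O(\beta).\tag{7}$$

(c) Let $f$ be linear and $\psi=\nabla f$, so that (b) covers $\delta\le\theta\kappa\beta$ with $\theta<1$. If instead $\delta\ge\theta\kappa\beta$ for a fixed $\theta>1$, then $\mathcal P\to1$ in the same limit.

For an objective in epigraph form and $\delta=0$, we have $K=\beta\Delta$. Thus (7) multiplies the exponent $\beta\Delta$ in (2) by a factor that tends to infinity. For VE with $\beta$ and $\delta$ fixed as in (b), it gives $\mathcal E\asymp(T\log T)^{-K}$. No temperature error remains as $T\to\infty$, even with an inexact score.

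## 5 Conclusion

We have determined the worst-case error of GGDOpt under two models of guidance. Under exact guidance, a fixed score error multiplies $e^{-\beta\Delta}$ by an explicit power of $\beta\tau$, and the critical error is $\kappa\beta/\log(\beta\tau)$. Closed-form guidance converges superexponentially in $\beta$, and in epigraph form its critical error is $\kappa\beta$. Its bias as a sampler therefore helps it as an optimizer.

## A Limitations and future works

Like Theorems 2 and 3 of [1], our results concern the continuous-time process and compare with the best point of $\mathcal D$. Feasibility and optimality for (1) require $\mathcal D$ to be feasible and to contain a good point. Score errors are measured in the uniform norm.

We do not analyze the first-order rule for nonlinear $f$ without the epigraph form, and that form ties the trained model to the objective. The $O(\beta)$ term in (7) is not determined. We report no experiments.

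## B Technical appendices

### B.1 Preliminary lemmas

Let $\pi=Q_\beta$ under (E) and $\pi=p$ under (C). We index the sampler by $u\in[u_0,\infty)$ and set
$$Y_u=uX_t/\alpha_t,\qquad w_u(dx)\propto e^{\langle Y_u,x\rangle-u\|x\|^2/2}\,\pi(dx),\qquad m_u=\int x\,w_u(dx).$$
Thus $w_u$ is the posterior under $\pi$, evaluated along the sampler. Its likelihood ratios are
$$r_u(x,y)=\exp\big(\langle x-y,Y_u-uy\rangle-u\|x-y\|^2/2\big).$$
By Jensen's inequality,
$$\frac{dw_u}{d\pi}(x)=\Big(\int r_u(y,x)\,\pi(dy)\Big)^{-1}\le\int r_u(x,y)\,\pi(dy).\tag{8}$$
Put $v=a\xi$ under (E) and $v=a(-\beta\psi(m)+\xi)$ under (C).

**Lemma 1.** The sampler is well defined in law. Almost surely $X\in\mathcal D$, and for each Borel set $B$, $w_u(B)\to\mathbf 1_B(X)$ almost surely. For a Brownian motion $W$,
$$dY=(m+v)\,du+dW,$$
and
$$dw(dx)=w(dx)\langle x-m,\,v\,du+dW\rangle,\qquad dr(x,y)=r(x,y)\langle x-y,\,dY-y\,du\rangle.\tag{9}$$

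*Proof.* Consider the exact time reversal of the forward process started from $\pi$. It ends in $\mathcal D$, and $w_u(B)\to\mathbf 1_B(X_0)$ by martingale convergence. The drift of (4) differs from its drift by a bounded function on a finite time interval, and the two initial laws are equivalent. Girsanov's theorem gives a solution of (4), unique in law, with an equivalent path law. The almost sure statements transfer.

Let $\bar X=X_t/\alpha_t$. The exact score is $u(m-\bar X)/\alpha_t$, and $|dt|=\alpha_t^2u^{-2}du$. Since $a=\alpha_t/u$, equation (4) becomes
$$d\bar X=u^{-1}(m-\bar X+v)\,du+u^{-1}dW.$$
This gives the equation for $Y=u\bar X$.

By Itô's formula, $l(x)=e^{\langle Y,x\rangle-u\|x\|^2/2}$ satisfies $dl(x)=l(x)\langle x,dY\rangle$. The quotient rule, applied to $l(x)/\int l\,d\pi$ and to $l(x)/l(y)$, gives (9). ∎

On bounded $u$-intervals, the linear equations below have bounded coefficients, and their initial values have all moments. Their stochastic integrals are therefore martingales.

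**Lemma 2 (the prior).** For $x,y\in\mathcal D$,
$$\mathbb Er_{u_0}(x,y)\le e^\omega,\qquad\mathbb Er_{u_0}(x,y)^2\le e^{4\omega},\qquad e^{-\omega}\pi\le\mathbb Ew_{u_0}\le e^\omega\pi.$$

*Proof.* We have $Y_{u_0}\sim\mathcal N(u_0c,\,u_0I+u_0^2\Sigma)$. With $z=x-y$,
$$\log\mathbb Er_{u_0}=u_0\langle z,c-y\rangle+\tfrac12u_0^2z^\top\Sigma z,$$
$$\log\mathbb Er_{u_0}^2=2u_0\langle z,c-y\rangle+u_0\|z\|^2+2u_0^2z^\top\Sigma z.$$
The first two claims follow from $\|z\|\le D\le2\max_{\mathcal D}\|c-\cdot\|$. The last follows from (8), using Jensen's inequality once more for the lower bound. ∎

The next lemma is a form of the usual Rényi change-of-measure estimate. It needs only one-sided information about the drift.

**Lemma 3 (low noise).** Let $\pi(B)>0$ and $U\ge u_0$, and put $\eta_u=w_u(B)^{-1}\int_B(x-m_u)\,dw_u$. For $\Gamma\ge0$, let $h=\Gamma/\sqrt{2U}$. Write $\mathbb Ew_U(B)=e^{-y^2}$ with $y\ge0$.

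(i) If $\langle\eta,v\rangle\le\Gamma\|\eta\|/u$ for $u\ge U$, then $\mathbb P(X\in B)\le e^{-(y-h)_+^2}$.

(ii) If $\langle\eta,v\rangle\ge-\Gamma\|\eta\|/u$ for $u\ge U$, then $\mathbb P(X\in B)\ge e^{-(y+h)^2}$.

*Proof.* Let $M=w(B)$. By (9), the drift of $M^s$ is
$$sM^s\big[\langle\eta,v\rangle+\tfrac{s-1}2\|\eta\|^2\big].$$
In case (i), with $0<s<1$, the bracket is at most $\Gamma^2/(2(1-s)u^2)$. Grönwall's inequality, Lemma 1 and Jensen's inequality give
$$\mathbb P(X\in B)\le e^{sh^2/(1-s)}e^{-sy^2}.$$
Take $s=1-h/y$ if $y>h$; otherwise the claim is trivial.

In case (ii), with $s>1$, the same steps give $\mathbb P(X\in B)\ge e^{-sh^2/(s-1)}e^{-sy^2}$. Take $s=1+h/y$. The cases $h=0$ or $y=0$ follow by taking limits in $s$. ∎

Under (E), both hypotheses hold with $\Gamma=\delta$, because $a(u)\le1/u$.

In the finite setting, let $\pi_i$ and $w_i$ be the masses of $x_i$, and let $q_i=\mathbb Ew_i(u_0)$. Use the same notation for the index $*$. Put
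$$V=1-w_*,\qquad R_j=w_j/w_*=(\pi_j/\pi_*)\,r(x_j,x_*).$$
Then
$$m-x_*=\sum_jw_jz_j,\qquad\|m-x_*\|\le DV,\qquad dR_j=R_j\langle z_j,(m-x_*+v)\,du+dW\rangle.\tag{10}$$

**Lemma 4 (lower bounds).** For each $i$ and finite $U\ge u_0$, there is a probability measure $\mathbb P^i$ with a Brownian motion $W^i$ such that, on $[u_0,U]$,
$$dR_j=R_j\langle z_j,(z_i+v)\,du+dW^i\rangle,\qquad\mathbb E^iR_j(u_0)\le e^{5\omega}\pi_j/\pi_*,$$
and
$$\log\mathbb Ew_i(U)\ge\log q_i+\int_{u_0}^U\mathbb E^i\langle x_i-m,v\rangle\,du.$$

*Proof.* Let $\mathcal M$ be the stochastic exponential of $\int\langle x_i-m,dW\rangle$. By (9),
$$w_i(U)=w_i(u_0)\,\mathcal M_U\exp\int_{u_0}^U\langle x_i-m,v\rangle\,du.$$
Define $d\mathbb P^i/d\mathbb P=w_i(u_0)\mathcal M_U/q_i$. Jensen's inequality gives the last claim. Girsanov's theorem gives $dW=(x_i-m)\,du+dW^i$, which turns (10) into the stated equation.

Finally, (8), Cauchy–Schwarz and Lemma 2 give $\mathbb E[w_i(u_0)\,r_{u_0}(x_j,x_*)]\le\pi_ie^{4\omega}$, while $q_i\ge e^{-\omega}\pi_i$. ∎

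### B.2 Proof of Proposition 1

Part (i) is immediate.

For (ii), let $x_*$ solve the problem with restriction $\zeta_*$. It minimizes $f$ on the convex set $\mathcal C=\{g(\cdot,\bar{\mathbf h})\ge\zeta_*\}$. Hence the nonconstant affine function $\langle\nabla f(x_*),\cdot-x_*\rangle$ is nonnegative on $\mathcal C$, and so it is positive in the interior of $\mathcal C$.

Every other data point lies in that interior, since finite concave functions are continuous. Thus $\Delta_i\ge\langle\nabla f(x_*),z_i\rangle>0$. The field $\nabla f$ is monotone, and it is Lipschitz on compact sets.

In the quadratic case, $\psi$ is affine with Jacobian $(I+\lambda H)^{-1}H\succeq0$. The numbers $\gamma_i$ are continuous in $\lambda$. If $H$ is a multiple of $I$, changing $\lambda$ only multiplies them by a positive factor. ∎

### B.3 Proof of Theorem 1

The support claim is in Lemma 1. Suppose that $\mathbb Ew_U\le e^JQ_b$, and that Lemma 3(i) applies with $\Gamma=\delta$ to the superlevel sets of $f$ of positive mass. For $l\ge0$, the set
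$$B_l=\{b(f-f^*)>F(b)+J+l\}$$
has $Q_b(B_l)\le e^{-J-l}$. Hence $\mathbb P(X\in B_l)\le e^{-(\sqrt l-h)_+^2}$, with $h=\delta/\sqrt{2U}$. Sets of zero mass have probability zero by Lemma 1.

This bound is the tail of $(\sqrt Z+h)^2$ for a standard exponential variable $Z$. That variable has mean at most $2+2h^2$. Therefore
$$b\,(\mathbb Ef(X)-f^*)\le F(b)+J+2+\delta^2/U.\tag{11}$$

(a) By (9), the drift of $w(B)$ is at most $\delta Da\,w(B)$. With Lemma 2, this gives $\mathbb Ew_U\le e^{\omega+\delta DA(U)}Q_\beta$. Apply (11) with $b=\beta$ and $U=\max(u_0,\delta/D)$.

If $\delta=0$, then $w(B)$ is a bounded martingale. The law of $X$ is then $\mathbb Ew_{u_0}$, and Lemma 2 applies.

(b) Put $r'_u(x,y)=e^{\beta A(u)(f(x)-f(y))}r_u(x,y)$. Since $f$ is linear,
$$dr'=r'\langle x-y,\,(m-y+a\xi)\,du+dW\rangle.$$
Thus $\mathbb Er'_U\le e^J$ with $J=\omega+D^2U+\delta DA(U)$. As in (8),
$$\frac{dw_U}{dQ_b}(x)=\Big(\int r'_U(y,x)\,Q_b(dy)\Big)^{-1}\le\int r'_U(x,y)\,Q_b(dy),$$
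so $\mathbb Ew_U\le e^JQ_b$.

For a superlevel set $B$, the number $\langle\eta,\nabla f\rangle$ is the $w$-mean of $f$ on $B$ minus its overall $w$-mean. It is nonnegative, so $\langle\eta,v\rangle\le\delta\|\eta\|/u$. Now apply (11). ∎

### B.4 Proof of Theorem 2

**Step 1: an upper estimate.** We claim that, for every admissible $\xi$ and every $U\ge u_0$,
$$\mathbb EV_U\le\sum_iq_ie^{\delta d_iA(U)}.\tag{12}$$
On $[u_0,U]$, let $\phi_i(u)=e^{\delta d_i(A(U)-A(u))}\ge1$ and $Z=\sum_i\phi_iw_i$. Since $x_i-m=z_i-\sum_jw_jz_j$, the drift of $Z$ is
$$\sum_iw_i\big[(\phi_i-Z)\langle z_i,v\rangle-\delta a\,d_i\phi_i\big].$$
While $Z\le1$, we have $0\le\phi_i-Z\le\phi_i$, so the drift is nonpositive.

Stop $Z$ when it first lies in $[1,\infty)$. The stopped process is a supermartingale. Its value at time $U$ is either at least $1$ or equal to $Z_U=V_U$, so it dominates $V_U$. This proves (12).

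**Step 2: a lower estimate.** Fix $i$ and $U$, and choose
$$\xi=\delta z_i/d_i\ \text{ for }u\le U,\qquad\xi=0\ \text{ for }u>U.\tag{13}$$
The weights are martingales after time $U$, so the law of $X$ is $\mathbb Ew_U$. Lemma 4 and (10) give
$$\log\mathbb P(X=x_i)\ge\log q_i+\delta d_iA(U)-I,\qquad I=\sum_j\int_{u_0}^U\delta d_j\,a\,\mathbb E^iw_j\,du.\tag{14}$$

**Step 3: part (a).** Let $S(u)=\sum_i\pi_ie^{\delta d_iA(u)}$. The function $e^\Lambda S(\Lambda/D^2)$ is continuous and strictly increasing from $1-\pi_*<1$ to infinity. Hence $\Lambda$ is well defined. Put $U=\max(u_0,\Lambda/D^2)$, so that $S(U)=e^{-\Lambda}$.

By (12) and Lemma 2, $\mathbb EV_U\le e^{-(\Lambda-\omega)_+}$. Lemma 3(i) and the inequality $(y-h)_+^2\ge y^2-2yh$ give
$$\log\frac1{\mathcal P}\ge\Lambda-\omega-\frac{2\delta\sqrt\Lambda}{\sqrt{2U}}\ge\Lambda-\omega-\sqrt2\,\delta D.$$

For the other inequality, first suppose $\pi_*<1/2$. Then $\xi=0$ gives $\mathcal P\ge e^{-\omega}/2$, which suffices.

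Now suppose $\pi_*\ge1/2$. Choose $i$ with $\pi_ie^{\delta d_iA(U)}\ge e^{-\Lambda}/N$ and use (13). By Lemma 4,
$$\mathbb E^iw_j(u)\le\mathbb E^iR_j(u)\le2e^{5\omega}\pi_je^{D^2u+\delta d_jA(u)}.$$
If $U>u_0$, integration gives $I\le2e^{5\omega}e^{D^2U}S(U)=2e^{5\omega}$. If $U=u_0$, then $I=0$. Now (14) and $q_i\ge e^{-\omega}\pi_i$ prove (a).

**Step 4: part (b), upper bound.** We have $q_1=e^{-\beta\Delta_1}\mathbb E[w_*(u_0)\,r_{u_0}(x_1,x_*)]$ and $\mathbb Er_{u_0}(x_1,x_*)=\chi$. Also
$$\mathbb E[V_{u_0}\,r_{u_0}(x_1,x_*)]\le e^{2\omega}(\mathbb EV_{u_0})^{1/2}\to0.$$
Since $\chi\ge e^{-\omega}$, it follows that $q_1\sim\chi e^{-\beta\Delta_1}$.

Put $u_c=2\beta\Delta_1/d_1^2$. Fix $\varepsilon\in(0,1)$ and let $s=\varepsilon/2$. All estimates in this step are uniform in $\xi$.

For $j\ge2$, Lemma 3(i) at time $u_0$ gives
$$\mathbb P(X=x_j)\le e^{-\beta\Delta_j+O(\sqrt\beta)}=o(q_1).$$
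Let $U=(1+\varepsilon)u_c$. Since $A(U)=O(\log\beta)$, estimate (12) gives
$$\mathbb Ew_1(U)\le(1+o(1))\,q_1e^{\delta d_1A(U)}.$$

It remains to control times after $U$. For $j\in\{*,2,\dots,N-1\}$, let $\Pi_j=w_1^{1-s}w_j^s\ge w_1w_j$. By (9),
$$\mathbb P(X=x_1)-\mathbb Ew_1(U)\le\delta D\sum_{j\in\{*,2,\dots,N-1\}}\int_U^\infty a\,\mathbb E\Pi_j\,du.\tag{15}$$
By Itô's formula, the drift of $\Pi_j$ is
$$\Pi_j\big[\langle(1-s)x_1+sx_j-m,\,v\rangle-\tfrac12s(1-s)\|x_1-x_j\|^2\big].$$
Hölder's inequality at time $u_0$ then gives
$$\mathbb E\Pi_j(u)\le q_1(q_j/q_1)^s\exp\big(\delta DA(u)-\tfrac12s(1-s)\|x_1-x_j\|^2(u-u_0)\big).$$
For $j\ge2$, we have $q_j/q_1\le e^{2\omega}$. For $j=*$ and $u\ge U$,
$$q_*/q_1\le e^{2\omega+\beta\Delta_1}\le e^{2\omega+d_1^2u/(2(1+\varepsilon))}.$$
Because $1-s>1/(1+\varepsilon)$, there is $c_0>0$ such that $\mathbb E\Pi_j(u)=O(q_1e^{-c_0u})$ for all these $j$ and all $u\ge U$. So the right side of (15) is $o(q_1)$.

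Since $A(U)-A(u_c)\le\log(1+\varepsilon)$, we obtain
$$\mathcal E\le(1+o(1))(1+\varepsilon)^{\delta d_1}\Delta_1q_1e^{\delta d_1A(u_c)}.$$

**Step 5: part (b), lower bound.** Use (13) with $i=1$ and $U=(1-\varepsilon)u_c$. Under $\mathbb P^1$, the drift of $R_j^s$ is
$$sR_j^s\big[\langle z_j,z_1+v\rangle-\tfrac{1-s}2d_j^2\big]\le sR_j^s\Big[\delta Da+\frac{d_1^2}{2(1-s)}\Big].$$
Also $w_j\le\min(1,R_j)\le R_j^s$. Hence, for $u\le U$,
$$\mathbb E^1w_j(u)\le\exp\Big(s\Big[5\omega-\beta\Delta_1+\delta DA(U)+\beta\Delta_1\frac{1-\varepsilon}{1-\varepsilon/2}\Big]\Big).$$
This is exponentially small in $\beta$, so $I\to0$ in (14). Therefore
$$\mathcal E\ge(1-o(1))(1-\varepsilon)^{\delta d_1}\Delta_1q_1e^{\delta d_1A(u_c)}.$$
Letting $\varepsilon\to0$ proves (b). For the moment-matched prior, $c\to x_*$ and $\Sigma\to0$. Thus $\chi\to1$, which gives (6).

**Step 6: part (c).** Below the threshold, (3) and (12) with $U=\beta$ give, for some $c_0>0$ and large $\beta$,
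$$\mathbb EV_U\le e^\omega\sum_ie^{-d_i(\kappa\beta-\delta A(\beta))}\le e^{-c_0\beta}.$$
Here $\delta=o(\beta)$, so $\delta/\sqrt{2U}=o(\sqrt\beta)$. Lemma 3(i) gives $\mathcal P\to0$.

Above the threshold, choose $i$ with $\Delta_i=\kappa d_i$ and use (13) with $U=\beta/\log\beta$. By (10),
$$\log R_i(U)\ge d_i(\delta A(U)-\kappa\beta)+\log r_{u_0}(x_i,x_*)-\tfrac32D^2U+\langle z_i,W_U-W_{u_0}\rangle.$$
Since $A(U)\sim\log(\beta\tau)$, the first term is eventually at least a positive multiple of $\beta$. The second is bounded below in probability, because $\mathbb Er_{u_0}(x_*,x_i)\le e^\omega$. The other two are $o(\beta)$ in probability.

Thus $R_i(U)\to\infty$ in probability, and $\mathbb P(X=x_*)=\mathbb Ew_*(U)\to0$. The last claim follows from the same display with $U=1$, since $A(1)=\log T$ for VE. ∎

### B.5 Proof of Theorem 3

**Step 1: the drift.** Suppose $K>0$. By Assumption 1 and (10),
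$$\langle m-x_*,v\rangle\le a\sum_jw_j(-\beta\gamma_j+\delta d_j)\le-KaV.\tag{16}$$
By (9), $dV=w_*\langle m-x_*,\,v\,du+dW\rangle$. The drift of $V$ is therefore at most $-KaV(1-V)$. In particular, $V$ is a bounded supermartingale, and $\mathbb P(X\ne x_*)\le\mathbb EV_U$.

Let $R=\sum_jR_j=V/w_*$. Summing (10) gives
$$dR=w_*^{-1}\langle m-x_*,\,(m-x_*+v)\,du+dW\rangle.$$
The drift of $R$ is at most $(D^2-Ka)R$, and its diffusion coefficient has norm at most $DR$. So the drift of $R^2$ is at most $(3D^2-2Ka)R^2$.

**Step 2: part (a).** The function $KA(u)-6D^2(u-u_0)$ is concave on $[u_0,\infty)$, vanishes at $u_0$ and tends to $-\infty$. Hence $U$ exists, and for $u\ge u_0$,
$$6D^2(u-u_0)\le KA(u)\iff u\le U.\tag{17}$$
Since $\pi$ is uniform, Lemma 2 gives $\mathbb ER_{u_0}^2\le(N-1)^2e^{4\omega}$. For $u\le U$, Step 1 and (17) give
$$\mathbb EV_u^2\le\mathbb ER_u^2\le(N-1)^2e^{4\omega}e^{-3KA(u)/2}.$$
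The drift bound for $V$ now yields, almost everywhere on $[u_0,U]$,
$$\frac d{du}\big(e^{KA}\,\mathbb EV\big)\le Ka\,e^{KA}\,\mathbb EV^2\le(N-1)^2e^{4\omega}\,Ka\,e^{-KA/2}.$$
Integrating,
$$e^{KA(U)}\mathbb EV_U\le1+2(N-1)^2e^{4\omega}\le2N^2e^{4\omega}.$$

For VE, the left condition in (17) reads $uT-1\le k\log(uT)$. If $k\ge e$, it holds at $uT=k\log k$. Thus $e^{A(U)}=UT\ge k\log k$.

**Step 3: part (b), upper bound.** The hypothesis gives $K\asymp\beta$. Put $\ell=\log(\beta\tau)$. For fixed $s>0$, equation (3) gives $A(s\beta\ell)\sim\ell$. Since $u_0\le1$, the left condition in (17) eventually holds at $u=s\beta\ell$ if $s$ is small, and eventually fails if $s$ is large. Therefore
$$U\asymp\beta\ell,\qquad A(U)=\log(\beta\tau\ell)+O(1).\tag{18}$$
Together with (a), this proves the upper bound in (7).

**Step 4: part (b), lower bound.** Choose $i$ with $K=\beta\gamma_i-\delta d_i$, and let $\xi=\delta z_i/d_i$ at all times. By (16) and the Lipschitz condition,
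$$\langle x_i-m,v\rangle\ge\langle z_i,v\rangle\ge-a\,(K+\beta LD^2V).$$
Under the measure $\mathbb P^i$ of Lemma 4, the drift of $R$ is
$$w_*^{-1}\langle m-x_*,\,z_i+v\rangle\le(D^2-Ka)R.$$
By (17), $\mathbb E^iV_u\le Ne^{5\omega}e^{-5KA(u)/6}$ on $[u_0,U]$. Lemma 4 then gives
$$-\log\mathbb Ew_i(U)\le\omega+\log N+KA(U)+\frac{6Ne^{5\omega}LD^2\beta}{5K}=KA(U)+O(1).$$

Apply Lemma 3(ii) to $B=\{x_i\}$ with
$$\Gamma=\beta\max_{\mathrm{conv}\,\mathcal D}\|\psi\|+\delta=O(\beta).$$
By (18), $y=O(\sqrt{\beta\ell})$ and $h=O(\sqrt{\beta/\ell})$. Hence
$$-\log\mathbb P(X=x_i)\le(y+h)^2\le KA(U)+O(\beta).$$
This proves the lower bound in (7).

**Step 5: part (c).** Take $i$ with $\Delta_i=\kappa d_i$, fix $\theta'\in(1,\theta)$, and let $\varphi=\theta'\kappa z_i/d_i$. The linear function $f'=f-\langle\varphi,\cdot\rangle$ has $f'(x_i)<f'(x_*)$.

After a small generic perturbation of $\varphi$, this inequality persists, $\|\varphi\|<\theta\kappa$, and $f'$ has a unique minimizer $x'\ne x_*$ on $\mathcal D$. The error $\xi=\beta\varphi$ is admissible. With this error, the sampler is the error-free closed-form sampler for $f'$. By (b) applied to $f'$, it returns $x'$ with probability tending to one. ∎
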